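# Recovering individual neurons with sliced score functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced score moments recover the span of the weight vectors in a multi-index model, but not the vectors themselves. We recover the vectors when the regression function is piecewise polynomial, of bounded degree in each index, on the cells cut out by $k\le d$ hyperplanes with linearly independent normals. This covers threshold units followed by an arbitrary network, and ReLU units followed by a polynomial of bounded degree in each unit.

For a smooth positive input density with known score functions, a method based on one convex program finds every neuron that is visible in a score moment of fixed order. Time and sample size are polynomial in $d$, the condition number, bounds on the biases and on finitely many moments, and the inverses of the visibility and the accuracy. The exponent does not depend on $k$. For threshold units, all neurons are visible whenever sliced average derivative estimation identifies their span. The guarantee extends to unknown scores that are polynomials of bounded degree.

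## 1 Introduction

Learning the first layer of a network is a basic form of feature learning. We observe $n$ independent copies of a pair $(x,y)$, where $x\in\mathbb R^d$ has density $p$. The first layer consists of $k\le d$ neurons with pre-activations
$$z_j=\ell_j(x)=w_j^\top x-b_j,\qquad \|w_j\|=1 .$$
The matrix $W=(w_1,\dots,w_k)$ has rank $k$ and condition number $\kappa$. We want to estimate each $\ell_j$ without knowing or fitting the layers above it, in time polynomial in the width $k$.

Let $w_{k+1},\dots,w_d$ be an orthonormal basis of the orthogonal complement of the range of $W$, and put $b_j=0$ for $j>k$. Then $z_1,\dots,z_d$ are affine coordinates on $\mathbb R^d$. Our model is the following, for a fixed integer $q\ge1$ and known functions $T_1,\dots,T_H$.

**(A1)** On each of the $2^k$ cells determined by the signs of $z_1,\dots,z_k$, each function $f_h(x)=\mathbb E(T_h(y)\mid x)$ is a polynomial of degree less than $q$ in each of $z_1,\dots,z_d$.

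The polynomials on different cells are unrelated, so the model has exponentially many nuisance parameters. There are three main examples.

- If $y$ depends on $x$ only through the threshold units $1_{z_j>0}$, then (A1) holds with $q=1$ for any slices $T_h(y)=1_{y\in I_h}$. The upper layers and the noise are arbitrary.
- If $\mathbb E(y\mid x)$ is a polynomial in the ReLU outputs $(z_j)_+$, of degree less than $q$ in each, then (A1) holds with $T_1(y)=y$. The total degree may grow with $k$.
- If the threshold units select, by an arbitrary rule, one of many linear regression functions of $x$, then (A1) holds with $q=2$.

The score function of order $i$ is the tensor $S_i=(-1)^i\nabla^ip/p$. We need finitely many of them, and we collect all size parameters in one known number $\rho\ge2$.

**(A2)** The density $p$ is positive and of class $C^M$, and $\mathbb E\big[(1+\|x\|)^{2M}\,T_h(y)^2\,\|S_i(x)\|^2\big]\le\rho$ for all $h$ and $0\le i\le M$. Moreover, $d$, $H$, $\kappa$ and the $|b_j|$ are at most $\rho$.

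The order $M$ will be a constant, independent of $d$ and $k$. For a standard Gaussian input and bounded $T_h$, the moments in (A2) are polynomial in $d$.

**Estimating the span.** Babichev and Bach [1] combined sliced inverse regression [2] with score functions [3, 4]. Their methods, sliced average derivative estimation (SADE) and sliced principal Hessian directions, estimate the range of $W$ for an unknown link and a non-Gaussian input. They point out that these methods do not separate the columns of $W$, and ask for an extension to neural networks. We give such an extension for the model (A1).

**Sums of neurons.** If the output is a linear combination of the neurons, the score moments are sums of rank-one tensors, and tensor decomposition recovers the $w_j$ [5, 6]. Recent work treats positive sums under Gaussian inputs in fully polynomial time [7]. Interactions between neurons destroy this rank-one structure.

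**General upper layers.** The algorithms of [8–11] learn functions of $k$ halfspaces or ReLU units, in time superpolynomial in $k$. Learning a whole deep network is hard under cryptographic assumptions, even with non-degenerate weights [12], which is a reason to study the first layer separately.

The closest result is due to Goel and Panigrahy [13]. They recover the first layer below a polynomial in polynomial time, assuming Gaussian inputs, $\kappa=O(1)$, conditions on the coefficients, and biases of order $\sqrt{\log d}$. Such biases make neurons fire so rarely that interactions are negligible. For threshold units with small biases, their method may take exponential time. Our method needs neither large biases nor Gaussian inputs, and it is polynomial in $\kappa$. A visibility condition replaces their conditions on the coefficients.

**From moments to differential equations.** Instead of decomposing the score moments, we use them to find differential equations satisfied by the $f_h$. The neurons are the common characteristic hyperplanes of these equations.

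Recovering differential equations from moments is an established idea [14–16], and a related integration by parts is used for truncated samples in [17]. These methods rely on a polynomial vanishing on the whole singular set. Here that polynomial has degree $k$, so it calls for moments of order at least $k$.

It is also classical that singularities of solutions are characteristic [18, Theorem 8.3.1]. Our main step, Lemma 2, gives a quantitative version for (A1) that needs only moments of *bounded* order, whatever the width.

**Results.** Under (A1) and (A2), Theorem 1 recovers all visible neurons in polynomial time when the scores are known. Theorem 2 learns two classes of complete networks without a visibility assumption:

- a first layer followed by a polynomial of bounded total degree, under a lower bound on certain marginal densities;
- two-layer threshold networks with Gaussian inputs and bounded $\kappa$.

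Theorem 3 treats unknown polynomial scores. The exponents in our bounds are large and have not been optimized.

## 2 Estimation with infinite sample size

Let $u_1,\dots,u_d$ be the basis dual to $w_1,\dots,w_d$, so that $\partial_j=u_j^\top\nabla$ is the derivative in $z_j$. All derivatives of $f_h$ are taken in the sense of distributions.

Fix an integer $s\ge0$. Constants depend only on $q$ and $s$, and on the degree $r$ when one is specified. We write $a\lesssim b$ if $a\le\rho^Cb$ for a constant $C$.

A differential operator with polynomial coefficients is *tame* if its order and degrees are bounded by a constant and its numerical coefficients are $\lesssim1$. This notion is the same in the coordinates $x$ and $z$. It is preserved by formal adjoints $D\mapsto D^*$, by sums of $\lesssim1$ terms, and by products of a bounded number of factors.

Our test functions are $\varphi_{\alpha\beta}=x^\alpha\nabla^\beta p$, for multi-indices $\alpha,\beta$. Let $\chi$ be smooth, compactly supported, radially non-increasing and equal to $1$ near the origin. For a distribution $g$, set
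$$(g,\varphi)=\lim_{R\to\infty}g\big(\chi(\cdot/R)\varphi\big),\qquad |g|_m=\max_{|\alpha|,|\beta|\le m}|(g,\varphi_{\alpha\beta})|.$$
The constant $M$ in (A2) is chosen larger than all total orders and degrees that occur below. The statements of this section are proved in Appendix A.

**Lemma 1** (Stein identity and Euler equations). *Assume (A1) and (A2). For tame $D$ and bounded $|\alpha|,|\beta|$,*
$$(Df_h,\varphi_{\alpha\beta})=\mathbb E\big[T_h(y)\,D^*\varphi_{\alpha\beta}(x)/p(x)\big].\tag{1}$$
*Moreover, $z_i^q\partial_i^qf_h=0$ for $1\le i\le d$, and $\partial_i^qf_h=0$ for $i>k$.*

The right side of (1) is a linear combination of entries of the moments $\mathbb E[T_h(y)x^\gamma S_i(x)]$, so it can be estimated from data.

The distribution $\partial_j^qf_h$ is supported on the hyperplane $\mathcal H_j=\{z_j=0\}$ and records the jump or kink there. We define the **visibility** of neuron $j$ as
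$$\nu_j=\max_h|\partial_j^qf_h|_s .$$
It is non-decreasing in $s$. For $s=0$ it equals $\max_h|\mathbb E[T_h(y)S_q(x)](u_j,\dots,u_j)|$.

For an operator $L=\sum_{|\beta|\le q}c_\beta(x)\nabla^\beta$, the principal symbol is
$$\sigma_L(x,w)=\sum_{|\beta|=q}c_\beta(x)w^\beta .$$
A hyperplane with normal $w$ is *characteristic* for $L$ if $\sigma_L(\cdot,w)$ vanishes on it. Write the restriction of $\sigma_L(\cdot,w_j)$ to $\mathcal H_j$ as a polynomial in $(z_i)_{i\ne j}$, and let $\Delta_j(L)$ be the largest absolute value of its coefficients.

**Lemma 2** (isolation of one neuron). *Assume (A1). For every tame $L$ of order at most $q$ and every $j\le k$, there is a tame $P$ such that*
$$P\,Lf_h=\Delta_j(L)^q\,\partial_j^qf_h\qquad\text{for all }h.$$

Thus an operator of bounded order removes the contributions of all $2^k$ cells and of the other $k-1$ hyperplanes. It depends on the unknown weights and is used only in the analysis.

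Let $\mathcal L$ be the space of operators of order at most $q$ with coefficients of degree at most $q$. We give it the Euclidean norm of the numerical coefficients. For a sufficiently large constant $m$, define the matrix $\Gamma$ by
$$\Gamma L=\big((Lf_h,\varphi_{\alpha\beta})\big)_{h\le H,\ |\alpha|,|\beta|\le m},\qquad L\in\mathcal L .$$
It has $\lesssim1$ entries.

**Proposition 1** (identification). *Assume (A1) and (A2).*

*(a) The kernel of $\Gamma$ contains tame operators with symbols $\ell_i(x)^q(u_i^\top w)^q$ for $1\le i\le d$, and $(u_i^\top w)^q$ for $i>k$.*

*(b) If $\|L\|\le1$ and $j\le k$, then $\Delta_j(L)^q\,\nu_j\lesssim\|\Gamma L\|$.*

*Hence every $\mathcal H_j$ with $\nu_j>0$ is characteristic for all $L\in\ker\Gamma$. Conversely, any hyperplane with this property is one of $\mathcal H_1,\dots,\mathcal H_k$.*

We next relate visibility to the moments of [1]. For slices of probabilities $p_h>0$, the SADE matrix is
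$$V_1=\sum_hp_h\,\mathbb E(S_1\mid y\in I_h)\,\mathbb E(S_1\mid y\in I_h)^\top .$$

**Proposition 2** (visibility). *Assume (A1) and (A2).*

*(a) If $q=1$ and $T_h=1_{y\in I_h}$, then $\nu_j^2\sum_hp_h^{-1}\ge u_j^\top V_1u_j\ge\lambda_k(V_1)$, the $k$-th largest eigenvalue.*

*(b) Let $q=1$, and let $T_1(y)=y\in\{0,1\}$ be a function of the threshold units that is monotone in the $j$-th one. Then $\nu_j$ is at least the integral of $p$ over the part of the decision boundary lying in $\mathcal H_j$.*

*(c) Let $q=2$ and $T_1(y)=y$. Then $\nu_j\ge|u_j^\top\mathbb E[yS_2(x)]u_j|$. If $f_1$ is multilinear in the $(z_i)_+$ with non-negative coefficients, this is at least the coefficient of $(z_j)_+$ times the density of $z_j$ at $0$.*

By (a), all threshold units are visible whenever SADE identifies their span. Visibility is a much weaker requirement: for binary $y$ the matrix $V_1$ has rank at most one, while (b) can hold for all $k$ neurons.

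Some condition of this kind is to be expected. With Gaussian inputs and coordinate vectors as weights, (A1) contains the problem of learning parities with noise.

## 3 Estimation from finite sample and algorithm

We identify an affine function $w^\top x-b$ with the vector $\ell=(w,-b)\in\mathbb R^{d+1}$. Let $\tilde\sigma_L(\cdot,w)$ be the form of degree $q$ on $\mathbb R^{d+1}$ with $\tilde\sigma_L((x,1),w)=\sigma_L(x,w)$.

As $A$ ranges over antisymmetric matrices, $A\ell$ ranges over $\ell^\perp$. Let $R_L(\ell)$ be the vector of coefficients of $\tilde\sigma_L(A\ell,w)$, viewed as a polynomial in the entries of $A$ above the diagonal. Its entries are linear in $L$ and are forms of degree $2q$ in $\ell$. They all vanish exactly when the hyperplane $\{\ell=0\}$ is characteristic for $L$.

The inputs are an accuracy $\varepsilon$, a failure probability $\delta$ and a visibility level $\nu$, all in $(0,1)$. Replace $\rho$ by $\rho/(\varepsilon\delta\nu)$. Set $\tau=\rho^{-C_0}$ for a large constant $C_0$, and $\eta=\tau^{2q^2}$.

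- Compute $\hat\Gamma$ by replacing the expectations in (1) with sample means.
- Put $\Pi=\eta(\hat\Gamma^\top\hat\Gamma+\eta^2I)^{-1/2}$ and $\Phi(\ell)=\sum_a\|R_{\Pi L_a}(\ell)\|^2$, where $(L_a)$ is an orthonormal basis of $\mathcal L$.
- Consider the linear functionals $Y$ on forms of degree $4q$ in $\ell$ that satisfy
$$Y[g^2]\ge0\ \text{ for all forms }g\text{ of degree }2q,\qquad Y[\|\ell\|^{4q}]\le1,\qquad Y[\Phi]\le\tau^{2q}.\tag{2}$$
For quartic $g$ write $\bar Y[g]=Y[\|\ell\|^{4q-4}g]$, and put $X=\bar Y[\|\ell\|^2\ell\ell^\top]$. Maximize $\log\det(X+\tau I)$ subject to (2), up to an additive error of $1$.
- Draw a matrix $G$ with independent standard Gaussian entries, and put $X_G=\bar Y[(\ell^\top G\ell)\ell\ell^\top]$. Compute a basis of solutions of $X_Ga=\lambda(X+\tau I)a$ that is orthonormal for $X+\tau I$. Each basis vector with $Xa\ne0$ gives a candidate $\hat\ell=Xa/\|Xa\|$.
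- Keep the candidates with $\Phi(\hat\ell)\le\sqrt\tau$ and $\|\hat w\|\ge1/(4\rho)$. Rescale them so that $\|\hat w\|=1$. Discard any that lies within $1/(2\rho)$ of an earlier kept one, up to sign.

The relaxation (2) is Lasserre's [19]. Rounding such relaxations by simultaneous diagonalization follows [20, 21]. The log-determinant, borrowed from optimal design [22], forces the solution to put weight on every visible neuron.

We count running time in real arithmetic operations and evaluations of the $T_h$ and the scores.

**Theorem 1.** *For all $q\ge1$ and $s\ge0$ there are constants $M$ and $C$ with the following property. Assume (A1) and (A2), with $S_1,\dots,S_M$ known, and let*
$$n\ge\Big(\frac{\rho}{\varepsilon\delta\nu}\Big)^{C}.$$
*The algorithm runs in time polynomial in $n$. With probability at least $1-\delta$, its output can be indexed as $(\hat\ell_j)_{j\in J}$, where*
$$\{j\le k:\nu_j\ge\nu\}\subset J\subset\{1,\dots,k\},\qquad \min_\pm\|\hat\ell_j\pm\ell_j\|\le\varepsilon\quad\text{for all }j\in J .$$

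The proof is in Appendix B. The algorithm does not need to know $k$. It also needs no eigenvalue gap, and neurons of arbitrarily small visibility may be present. Signs cannot be identified, because (A1) is unchanged when $\ell_j$ is replaced by $-\ell_j$.

For some classes of upper layers, neurons of small visibility can be ignored, and the whole network can be learned. Appendix C proves the following.

**Theorem 2.** *Assume (A2) with $T_1(y)=y$ and $T_2(y)=1$, and suppose the scores are known.*

*(a) Fix $r\ge1$, and suppose that*
$$f(x)=\mathbb E(y\mid x)=\sum_{K\subset\{1,\dots,k\},\ |K|\le r}g_K(z)\prod_{j\in K}1_{z_j>0},$$
*where the $g_K$ are polynomials of degree at most $r$ with coefficients bounded by $\rho$. Suppose that for every non-empty $K$ in this sum, the density of $(z_j)_{j\in K}$ at the origin is at least $1/\rho$. Then, with time and sample size $(\rho/\varepsilon\delta)^{C}$, one finds with probability at least $1-\delta$ a function $\hat f$ with $\mathbb E(\hat f(x)-f(x))^2\le\varepsilon$.*

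*(b) Suppose that $x$ is standard Gaussian and $y=1\{a_0+\sum_{j\le k}a_j1_{z_j>0}>0\}$, with arbitrary real $a_j$. Let $\kappa$ be a known bound on the condition number. Then, with time and sample size $(\rho/\varepsilon\delta)^{C\kappa^2}$, one finds with probability at least $1-\delta$ a classifier with error at most $\varepsilon$.*

Marginal densities at a point are defined by integrating $p$ over the corresponding affine subspace. Part (a) includes every polynomial of degree $r$ in the ReLU outputs, subject to the stated bounds. For standard Gaussian inputs, the densities in (a) are at least $(2\pi)^{-r/2}\exp(-r\kappa^2\max_jb_j^2/2)$. In particular, they are bounded below by a constant when there are no biases.

## 4 Learning score functions

### 4.1 Two-step approach

The proof of Theorem 1 uses the data only through the bound $\|\hat\Gamma-\Gamma\|\le\eta$. The scores may therefore be replaced by estimates $\hat S_i$ from an independent sample, obtained for example by score matching [23]. By Markov's inequality, it suffices that
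$$\mathbb E\big[(1+\|x\|)^{2M}T_h(y)^2\|\hat S_i(x)-S_i(x)\|^2\big]\le(\varepsilon\delta\nu/\rho)^{C}\qquad\text{for all }h\text{ and }i\le M .$$

### 4.2 Direct approach

A polynomial score does not have to be estimated.

**(A3)** The score $S_1$ is an unknown polynomial of degree at most $r$, with coefficients bounded by $\rho$.

The unknown score can be absorbed into the lower-order terms of $L$, which do not affect the characteristic hyperplanes. Let $\mathcal L'$ consist of the operators $\sum_{|\beta|\le q}c_\beta\nabla^\beta$ with $\deg c_\beta\le q+r(q-|\beta|)$. For a large constant $m'$, define
$$\Gamma'L=\big(\mathbb E[T_h(y)\,L^*x^\alpha]\big)_{h\le H,\ |\alpha|\le m'} .$$
This matrix involves only ordinary sliced moments of $x$.

**Theorem 3.** *Assume (A1), (A2) and (A3). With $(\mathcal L',\Gamma')$ in place of $(\mathcal L,\Gamma)$, the conclusion of Theorem 1 holds without knowledge of the scores. The constants now depend on $q$, $s$ and $r$.*

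The proof is in Appendix B.5. If there is a single slice, of probability at least $1/\rho$, then $\Gamma'$ is proportional to a matrix of moments within that slice. In that case the visible threshold units can be recovered from positive examples alone.

## 5 Conclusion

Score moments of bounded order, weighted by monomials, determine the visible neurons of a piecewise polynomial model, and a convex program extracts them in time polynomial in the width. For threshold units this holds for any upper network, so whenever SADE identifies the span, the individual columns can be recovered as well.

Two restrictions are essential to our proof. The weights must be linearly independent, which excludes $k>d$. Also, the dependence on each pre-activation must be polynomial on both sides of zero, which in general excludes a ReLU layer followed by further ReLU layers. We leave both cases open, as well as the optimal exponents.

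## A Proofs

Let $\mathcal F_N$ be the space of functions of $z_1,\dots,z_d$ that are, on each orthant, polynomials of degree less than $N$ in each variable. Thus $f_h\in\mathcal F_q$.

We write $g\leadsto g'$ if $g'=Pg$ for a tame $P$. This relation may be chained a bounded number of times. The operators constructed below depend on the class $\mathcal F_N$, but not on the particular function in it.

In one variable $z$, put $e_a=1_{z>0}\,z^a/a!$ for $a\ge0$. Let $e_{-1}$ be the Dirac mass at zero, and let $e_{-2},e_{-3},\dots$ be its successive derivatives. For every integer $a$,
$$\partial e_a=e_{a-1},\qquad ze_a=(a+1)e_{a+1},\qquad z\partial e_a=ae_a.\tag{3}$$
For each $j$, we can write
$$f_h=F+\sum_{a=0}^{q-1}B_a\,e_a(z_j),\tag{4}$$
where $F$ is a polynomial of degree less than $q$ in $z_j$. Its coefficients and the $B_a$ are elements of $\mathcal F_q$ that do not depend on $z_j$.

### A.1 Proof of Lemma 1

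The distribution $Df_h$, applied to $\chi(\cdot/R)\varphi_{\alpha\beta}$, gives $\int f_hD^*(\chi(\cdot/R)\varphi_{\alpha\beta})$. For $R\ge1$, the integrand is bounded by a fixed multiple of $|f_h|(1+\|x\|)^M\sum_{i\le M}\|\nabla^ip\|$, which is integrable by (A2). Dominated convergence gives (1).

By (4), $\partial_j^qf_h=\sum_aB_ae_{a-q}$. By (3), $z^qe_{a-q}=0$ for $0\le a<q$. For $j>k$, all the $B_a$ vanish. ∎

For tame $P$, the function $P^*\varphi_{\alpha\beta}$ is a combination of test functions of bounded indices, with coefficients $\lesssim1$. So (1) shows that for tame $P,D$ and a large enough constant $m$,
$$|PDf_h|_s\lesssim|Df_h|_m.\tag{5}$$

### A.2 Division by a polynomial

On $\mathcal F_N$, multiplication by a polynomial can be undone by a differential operator of bounded order. The interpolation step in the proof is a form of the classical Dedekind–Mertens lemma. Write $\|c\|$ for the largest absolute value of a coefficient of $c(z)$.

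**Lemma 3.** *Fix constants $N$ and $t$. Let $c$ be a polynomial of degree at most $t$ with $\|c\|=1$. There is a tame $P$, involving only the variables that occur in $c$, such that $P(cB)=B$ for all $B\in\mathcal F_N$.*

*Proof.* By (3), the operator $E_i=z_i\partial_i$ is diagonalizable on $\mathcal F_N$, with eigenvalues $0,\dots,N-1$. On this space, any function of $E_i$ is therefore a polynomial in $E_i$ of degree less than $N$. We use two consequences, valid for every constant $N$.

(i) For a constant $a>0$, the dilation $z_i\mapsto az_i$ equals $a^{E_i}$. It therefore acts on $\mathcal F_N$ as a tame operator.

(ii) We have $z_iB\leadsto B$, because $\partial_i(z_iB)=(E_i+1)B$ and $E_i+1$ is invertible on $\mathcal F_N$.

We argue by induction on $t$, for all $N$ at once. The case $t=0$ is trivial. Write $c=c'+c''$, where $c'$ is homogeneous of degree $t$ and $\deg c''<t$. We may assume $c'\ne0$. Let $\lambda z^\gamma$ be a term of $c'$ with $|\lambda|=\|c'\|$.

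The monomial $z^\gamma$ contains at most $t$ variables, say $z_{i_1},z_{i_2},\dots$. For $a>0$, let $D_a$ be the dilation that multiplies $z_{i_l}$ by $a^{(t+1)^{l-1}}$ for each $l$ and fixes all other variables. Both $D_ac$ and $D_aB$ are polynomials in $a$, of degree less than a constant $N_1$.

One of the coefficients of $D_ac$, as a polynomial in $a$, is exactly $\lambda z^\gamma$. Indeed, a monomial of $c$ that scales like $z^\gamma$ has the same exponents in $z_{i_1},z_{i_2},\dots$, by uniqueness of expansions in base $t+1$. It then contains no other variable, since its degree is at most $t$.

For distinct positive constants $a_1,\dots,a_{N_1}$, Lagrange interpolation gives $B=\sum_l\mu_lD_{a_l}B$ with constants $\mu_l$. Hence
$$\Big(\prod_lD_{a_l}c\Big)B=\sum_l\mu_l\Big(\prod_{l'\ne l}D_{a_{l'}}c\Big)D_{a_l}(cB).$$
By (i) on $\mathcal F_{N+t}$, the right side is a tame operator applied to $cB$.

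Now let each $a_l$ range over its own set of nodes $\{(l-1)N_1+1,\dots,lN_1\}$. For each $l$, interpolation writes $\lambda z^\gamma$ as a combination of the $D_{a_l}c$ with constant coefficients. Taking these combinations in each factor, and then applying (ii) repeatedly, gives
$$cB\leadsto(\lambda z^\gamma)^{N_1}B\leadsto\lambda^{N_1}B.$$
If $|\lambda|=1$, the proof is complete.

Otherwise $\|c''\|=1$. Multiplication by $(c'/\lambda)^{N_1}$ is tame, so $cB\leadsto(c')^{N_1}B$. Also,
$$(c'')^{N_1}-(-c')^{N_1}=c\sum_{l=0}^{N_1-1}(c'')^l(-c')^{N_1-1-l}.$$
Therefore $cB\leadsto(c'')^{N_1}B$. Applying the induction hypothesis $N_1$ times to $c''$, on $\mathcal F_{N+tN_1}$, gives $(c'')^{N_1}B\leadsto B$. ∎

### A.3 Proof of Lemma 2

Write $z=z_j$, $\partial=\partial_j$ and $\Delta=\Delta_j(L)$. We may assume $\Delta>0$, and we note that $\Delta\lesssim1$. Let $t$ bound the degrees of the coefficients of $L$, and expand
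$$L=\sum_{i=0}^{t}\sum_{l=0}^{q}z^i\partial^lL_{il},$$
where the $L_{il}$ are tame operators in the other variables. Since $\nabla=\sum_iw_i\partial_i$ and $L$ has order at most $q$, the operator $L_{0q}$ is multiplication by $c=\sigma_L(\cdot,w_j)|_{z=0}$. Thus $\|c\|=\Delta$.

By (3) and (4),
$$Lf_h=LF+\sum_{b=-q}^{q+t-1}C_b\,e_b(z),$$
where $LF$ is a polynomial in $z$ of degree less than $q+t$, and the $C_b$ are distributions in the other variables.

The distribution $z^i\partial^le_{a'}$ is a multiple of $e_{a'+i-l}$. The equation $a'+i-l=a-q$ forces $a'\le a$, with equality only for $(i,l)=(0,q)$. Hence
$$C_{a-q}=cB_a+\sum_{a'<a}Q_{aa'}B_{a'},\qquad0\le a<q,\tag{6}$$
with tame operators $Q_{aa'}$ in the other variables.

We now isolate each $C_b$. The operator $\partial^{q+t}$ annihilates $LF$ and leaves $\sum_bC_be_{b-q-t}$, in which all indices are negative. By (3), a polynomial in $z\partial$ selects any one of these terms. Multiplication by a power of $z$ then turns that term into a non-zero constant times $C_be_{-1}$. Thus
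$$Lf_h\leadsto C_b\,e_{-1}\qquad\text{for every }b.\tag{7}$$

We claim that $Lf_h\leadsto\Delta^{a+1}B_ae_{-1}$ for $0\le a<q$. Suppose this holds for all $a'<a$. Multiplying (6) by $\Delta^ae_{-1}$ and using (7) gives $Lf_h\leadsto\Delta^acB_ae_{-1}$. Lemma 3, applied to $c/\Delta$, supplies a tame operator in the other variables that maps $cB_a$ to $\Delta B_a$. This proves the claim.

Finally, $\partial^qf_h=\sum_{a<q}\partial^{q-1-a}(B_ae_{-1})$, so $Lf_h\leadsto\Delta^q\partial^qf_h$. ∎

### A.4 Proof of Proposition 1

Part (a) follows from Lemma 1. For (b), Lemma 2 and (5) give
$$\Delta_j(L)^q|\partial_j^qf_h|_s=|PLf_h|_s\lesssim|Lf_h|_m\le\|\Gamma L\|.$$
In particular, $\mathcal H_j$ is characteristic for all of $\ker\Gamma$ when $\nu_j>0$.

Conversely, let a hyperplane with normal $w$ be characteristic for all of $\ker\Gamma$. Choose $i$ with $u_i^\top w\ne0$. The second family of symbols in (a) forces $i\le k$. The first forces $\ell_i$ to vanish on the hyperplane. ∎

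### A.5 Proof of Proposition 2

For (a), we have
$$u_j^\top V_1u_j=\sum_hp_h^{-1}\big(\mathbb E[T_h(y)\,u_j^\top S_1(x)]\big)^2\le\nu_j^2\sum_hp_h^{-1}.$$
By Lemma 1, the range of $V_1$ lies in that of $W$. The vector $u_j$ also lies in the range of $W$, and $\|u_j\|\ge1$. This gives the second inequality.

For (b), $\partial_jf_1$ is, up to one global sign, the surface measure on the part of the decision boundary in $\mathcal H_j$. Monotone convergence evaluates $(\partial_jf_1,p)$.

For (c), the first claim follows from (1). Write $f_1=F+B_1\,(z_j)_+$, with $F$ and $B_1$ independent of $z_j$. Then $\partial_j^2f_1=B_1e_{-1}(z_j)$, and $B_1$ is at least the coefficient of $(z_j)_+$. Monotone convergence applies again. ∎

## B Proof of consistency

We prove Theorem 1. After the replacement of $\rho$, we have $\varepsilon,\delta,\nu\ge1/\rho$. Call $j$ *visible* if $\nu_j\ge\nu$. The constants hidden in $\lesssim$ do not depend on $C_0$, which is chosen last.

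By (A2), every entry of $\hat\Gamma$ has variance $\lesssim1/n$. For $n$ as in the theorem, Markov's inequality gives $\|\hat\Gamma-\Gamma\|\le\eta$ with probability at least $1-\delta/2$. We work on this event.

Let $\ell_0=(0,1)$ be the constant function. The basis $\ell_0,\dots,\ell_d$ of $\mathbb R^{d+1}$ has dual basis
$$v_0=\Big(\sum_ib_iu_i,\,1\Big),\qquad v_i=(u_i,0)\quad(1\le i\le d).$$
All these vectors have norm $\lesssim1$. Put $\bar\ell_i=\ell_i/\|\ell_i\|$ and $\xi_i=v_i^\top\ell$. Then $\ell=\sum_i\xi_i\ell_i$, and $\xi_i=u_i^\top w$ for $i\ge1$.

### B.1 The polynomial $\Phi$

We have $\|\Pi\|\le1$ and $\|\hat\Gamma\Pi\|\le\eta$, hence $\|\Gamma\Pi\|\le2\eta$. For visible $j$, Proposition 1(b) gives $\Delta_j(\Pi L_a)\lesssim\eta^{1/q}$.

The polynomial $\sigma_L(\cdot,w_j)$ is its restriction to $\mathcal H_j$ plus a multiple of $\ell_j$. Since $\ell_j^\top A\ell_j=0$, it follows that $\|R_L(\bar\ell_j)\|\lesssim\Delta_j(L)$. Therefore
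$$\Phi(\bar\ell_j)\lesssim\eta^{2/q}=\tau^{4q}\qquad\text{for visible }j.\tag{8}$$
In particular, evaluation at $\bar\ell_j$ is a feasible point of (2).

If $\Gamma L=0$, then $\|\Pi^{-1}L\|^2=\|L\|^2+\|\hat\Gamma L\|^2/\eta^2\le2\|L\|^2$. Suppose also that $\|L\|,\|A\|\lesssim1$. Then $\tilde\sigma_L(A\ell,w)$ is a combination of the entries of the $R_{\Pi L_a}(\ell)$ with coefficients $\lesssim1$. By Lagrange's identity, $\rho^C\Phi-\tilde\sigma_L(A\ell,w)^2$ is a sum of squares.

We apply this to the operators in Proposition 1(a). For the first family, $A=v_iv_l^\top-v_lv_i^\top$ gives $\tilde\sigma_L(A\ell,w)=(\xi_i\xi_l)^q$. For the second, $A=v_0v_i^\top-v_iv_0^\top$ gives $\xi_i^{2q}$. Hence
$$\rho^C\Phi-(\xi_i\xi_l)^{2q}\quad(0\le l<i\le d)\qquad\text{and}\qquad\rho^C\Phi-\xi_i^{4q}\quad(i>k)\tag{9}$$
are sums of squares.

### B.2 The convex program

Let $Y$ be feasible and let $i\ne l$. For $0\le a\le q$, put $g_a=(\xi_i\xi_l)^a\|\ell\|^{2(q-a)}$. Cauchy–Schwarz for $Y$ gives, for $0<a<q$,
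$$Y[g_a^2]^2=Y[g_{a-1}g_{a+1}]^2\le Y[g_{a-1}^2]\,Y[g_{a+1}^2].$$
So the sequence $Y[g_a^2]$ is log-convex, and $Y[g_0^2]\le1$. With (2) and (9), we obtain
$$\bar Y[\xi_i^2\xi_l^2]=Y[g_1^2]\le Y[g_q^2]^{1/q}\lesssim\tau^2 .$$

The functional $\bar Y$ is non-negative on squares. Also, $\bar Y[g^2]\lesssim1$ for every quadratic monomial $g$ in $\xi$, because $\rho^C\|\ell\|^4-g^2$ is a sum of squares. By Cauchy–Schwarz, $|\bar Y|\lesssim\tau$ on every quartic monomial in $\xi$ that is not a pure power.

Put $\omega_i=\|\ell_i\|^4\,\bar Y[\xi_i^4]$, so that $0\le\omega_i\lesssim1$. For every quartic form $g$ with coefficients $\lesssim1$, we conclude that
$$\Big|\bar Y[g]-\sum_{i=0}^d\omega_i\,g(\bar\ell_i)\Big|\lesssim\tau.\tag{10}$$

Now let $Y$ be the computed solution, and let $j$ be visible. Mix $Y$ with evaluation at $\bar\ell_j$, giving the latter weight $1/(d+2)$. The mixture is feasible. By the matrix determinant lemma, it multiplies $\det(X+\tau I)$ by at least
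$$\Big(\frac{d+1}{d+2}\Big)^{d+1}\Big(1+\frac{\bar\ell_j^\top(X+\tau I)^{-1}\bar\ell_j}{d+1}\Big).$$
By near-optimality this factor is at most $e$. Hence $\bar\ell_j^\top(X+\tau I)^{-1}\bar\ell_j\le e^2(d+1)$, and Cauchy–Schwarz gives
$$(v_j^\top\bar\ell_j)^2\le e^2(d+1)\,v_j^\top(X+\tau I)v_j .$$
By (10), $v_j^\top(X+\tau I)v_j$ differs from $\omega_j(v_j^\top\bar\ell_j)^2$ by $\lesssim\tau$. Since $v_j^\top\bar\ell_j\gtrsim1$, we obtain
$$\omega_j\gtrsim1\qquad\text{for visible }j.\tag{11}$$

### B.3 Extraction of the neurons

Put $\mu_i=\bar\ell_i^\top G\bar\ell_i$. For $i\ne l$, the variable $\mu_i-\mu_l$ is Gaussian with variance $\|\bar\ell_i\bar\ell_i^\top-\bar\ell_l\bar\ell_l^\top\|_F^2$. Testing against $v_i$ shows that this variance is $\gtrsim1$. So, with probability at least $1-\delta/2$,
$$\|G\|\lesssim1\qquad\text{and}\qquad|\mu_i-\mu_l|\gtrsim1\quad\text{for all }i\ne l.$$
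By (10), the matrices $X$ and $X_G$ are within $\lesssim\tau$ of
$$X^\circ=\sum_i\omega_i\bar\ell_i\bar\ell_i^\top\qquad\text{and}\qquad X_G^\circ=\sum_i\omega_i\mu_i\bar\ell_i\bar\ell_i^\top .$$

Let $(\lambda,a)$ be one of the computed eigenpairs. Since $X\succeq0$ and $a^\top(X+\tau I)a=1$, we have $\|a\|\le\tau^{-1/2}$. It follows that $a^\top X^\circ a\lesssim1$, and then $|\lambda|=|a^\top X_Ga|\lesssim1$. The eigenvalue equation now gives $\|(X_G^\circ-\lambda X^\circ)a\|\lesssim\sqrt\tau$. Multiplying by $v_i^\top$, we get
$$\omega_i\,|\mu_i-\lambda|\,|\bar\ell_i^\top a|\lesssim\sqrt\tau\qquad\text{for all }i.\tag{12}$$

Since $\operatorname{tr}X\le1$, the sum of $aa^\top$ over the basis equals $(X+\tau I)^{-1}\succeq I/2$. For visible $j$, some basis vector therefore satisfies $(\bar\ell_j^\top a)^2\ge1/(2d+2)$.

For this vector, (11) and (12) give $|\mu_j-\lambda|\lesssim\sqrt\tau$. So $|\mu_i-\lambda|\gtrsim1$ for $i\ne j$, and (12) gives $\omega_i|\bar\ell_i^\top a|\lesssim\sqrt\tau$ for these $i$. Thus
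$$\|Xa-\omega_j(\bar\ell_j^\top a)\bar\ell_j\|\lesssim\sqrt\tau,$$
and the corresponding candidate $\hat\ell$ is within $\lesssim\sqrt\tau$ of $\pm\bar\ell_j$.

### B.4 The final test and the running time

The function $\sqrt\Phi$ has Lipschitz constant $\lesssim1$ on the unit ball. By (8), the candidate just found satisfies $\Phi(\hat\ell)\lesssim\tau$. The weight part of $\bar\ell_j$ has norm at least $1/(2\rho)$. So this candidate passes the test when $C_0$ is large.

Conversely, suppose that a unit vector $\hat\ell=\sum_i\xi_i\ell_i$ passes the test. Since $\|\hat w\|\ge1/(4\rho)$, some $i\ge1$ has $|\xi_i|\ge1/(4\rho d)$. By (9), we must have $i\le k$ and $|\xi_l|\lesssim\tau^{1/(4q)}$ for all $l\ne i$. After rescaling, $\hat\ell$ is within $1/(10\rho)\le\varepsilon$ of $\pm\ell_i$, provided $C_0$ is large.

Distinct neurons satisfy $\|\ell_i\pm\ell_l\|\ge1/\kappa\ge1/\rho$. The last step therefore leaves exactly one candidate for each neuron represented.

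It remains to check the running time. The program has $\lesssim1$ variables and a bounded feasible set. Its objective is concave, with Lipschitz constant $\lesssim1/\tau$. The feasible set contains a ball of radius $\gtrsim\tau^{2q}$ around a small multiple of the standard Gaussian expectation, whose moment matrix on monomials of degree $2q$ is at least the identity. The ellipsoid method therefore solves the program to the required accuracy in polynomial time. The other steps are linear algebra of polynomial size. This proves Theorem 1. ∎

### B.5 Proof of Theorem 3

For $L\in\mathcal L'$, let $L^p=p^{-1}Lp$. This is the operator obtained by substituting $\nabla-S_1$ for $\nabla$. By (A3), the map $L\mapsto L^p$ and its inverse preserve $\mathcal L'$, tameness and the principal symbol.

Since $(L^p)^*(x^\alpha p)=p\,L^*x^\alpha$, identity (1) gives
$$\mathbb E[T_h(y)L^*x^\alpha]=(L^pf_h,\,x^\alpha p).$$
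So $\ker\Gamma'$ contains the operators $p\,z_i^q\partial_i^q\,p^{-1}$ for $1\le i\le d$, and $p\,\partial_i^q\,p^{-1}$ for $i>k$. This is Proposition 1(a) for $\Gamma'$.

By (A3), each $\varphi_{\alpha\beta}$ is $p$ times a polynomial of bounded degree with coefficients $\lesssim1$. Hence $|L^pf_h|_m\lesssim\|\Gamma'L\|$ when $m'$ is large enough. Lemma 2 applied to $L^p$, together with (5), gives Proposition 1(b) for $\Gamma'$.

The entries of the empirical matrix have variance $\lesssim1/n$, and principal symbols in $\mathcal L'$ still have degree at most $q$ in $x$. Sections B.1–B.4 use nothing else. ∎

## C Proof of Theorem 2

In both parts we apply Theorem 1, with parameters $\nu$ and $\varepsilon'$ chosen below and failure probability $\delta/3$. We then fit the upper layers on a fresh sample.

The density of $z_j$ has total variation at most $\mathbb E\|S_1\|\lesssim1$, so it is essentially bounded by this quantity. For $j\in J$, the probability that $\ell_j(x)$ and the correctly signed $\hat\ell_j(x)$ have different signs is therefore at most
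$$\mathbb P\big(|z_j|\le\sqrt{\varepsilon'}\big)+\mathbb P\big(1+\|x\|\ge1/\sqrt{\varepsilon'}\big)\lesssim\sqrt{\varepsilon'}.\tag{13}$$

### C.1 Polynomial upper layers

Assumption (A1) holds with $q=r+1$. Write $1_K=\prod_{i\in K}1_{z_i>0}$ and $\delta_K=\prod_{i\in K}e_{-1}(z_i)$. The density hypothesis says that $(\delta_K,p)\ge1/\rho$. By (A2) for $T_2=1$, the proof of Lemma 1 gives $|(D(g_K1_K),p)|\lesssim\|g_K\|$ for tame $D$.

We claim that, for a large enough constant $s=s(r)$,
$$\|g_K\|\lesssim\nu_j\qquad\text{whenever }j\in K.\tag{14}$$
We use downward induction on $|K|$. Let $D_K=\prod_{i\in K}\partial_i^q$. It annihilates $g_{K'}1_{K'}$ unless $K'\supset K$.

Let $\lambda$ be any coefficient of $g_K$. There is a tame $Q$ with $QD_K(g_K1_K)=\lambda\delta_K$, constructed in two steps.

First, the selection used for (7), applied in each variable of $K$, produces $g'\delta_K$. Here $g'$ is the coefficient in $g_K$ of any chosen monomial in $(z_i)_{i\in K}$. It is a polynomial of degree at most $r$ in the remaining variables.

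Second, by Taylor's formula, the coefficient of $z^\gamma$ in $g'$ is
$$\frac1{\gamma!}\sum_{|\beta|\le r}\frac{(-z)^\beta}{\beta!}\,\partial^{\beta+\gamma}g',$$
where the multi-indices run over the remaining variables.

The operator $QD_K$ is a tame operator composed with $\partial_j^q$, and its order and degree are bounded in terms of $r$ alone. For $s$ large enough, $|(QD_Kf,p)|\lesssim\nu_j$. Therefore
$$|\lambda|\,(\delta_K,p)\lesssim\nu_j+\sum_{K'\supsetneq K}\|g_{K'}\|\lesssim\nu_j,$$
which proves (14).

By (14), deleting all terms with $K\not\subset J$ changes $f$ by $\lesssim\nu$ in $L^2$. By (13) and Cauchy–Schwarz, replacing the remaining indicators by their estimates changes it by $\lesssim(\varepsilon')^{1/8}$. A change of sign only replaces an indicator by one minus itself.

Take $\nu=\varepsilon'=(\varepsilon/\rho)^C$. Then $f$ is within squared $L^2$ distance $\varepsilon/2$ of a combination, with coefficients $\lesssim1$, of the features
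$$x^\alpha\prod_{j\in K}1_{\hat\ell_j(x)>0},\qquad|\alpha|\le r,\quad K\subset J,\quad|K|\le r.$$
Run least squares on these features under this bound on the coefficients. The empirical Gram matrix and the empirical correlations with $y$ have entries of variance $\lesssim1/n$. So, with polynomial $n$ and probability at least $1-\delta/3$, the excess risk within this class is at most $\varepsilon/2$. ∎

### C.2 Two-layer threshold networks

Here $q=1$ and $s=0$. We use two known inequalities.

- *Gaussian isoperimetry* [24]. A finite union of polyhedra of standard Gaussian measure $\theta$ has Gaussian perimeter at least $\sqrt{2/\pi}\,\min(\theta,1-\theta)$.
- *Reverse hypercontractivity* [25, 26]. Suppose two jointly Gaussian vectors have all canonical correlations at most $1-c$, with $0<c\le1$. If $U$ is an event of the first and $V$ an event of the second, then $\mathbb P(U\cap V)\ge(\mathbb P(U)\mathbb P(V))^{1/c}$.

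The second inequality applies with $c=\kappa^{-2}$ to $z_J=(z_j)_{j\in J}$ and the remaining pre-activations. Indeed, if $\alpha,\alpha'\in\mathbb R^k$ have disjoint supports and $\|W\alpha\|=\|W\alpha'\|=1$, then
$$2-2\langle W\alpha,W\alpha'\rangle\ge\sigma_{\min}(W)^2(\|\alpha\|^2+\|\alpha'\|^2)\ge2/\kappa^2 .$$

Write $y=1\{Z+Z'>0\}$. Here $Z$ is a constant plus $\sum_{j\in J}a_j1_{z_j>0}$, and $Z'$ is a constant plus the remaining terms. Choose the constants so that $0$ is a median of $Z'$.

Fix $\gamma\in(0,1)$, and put $\zeta=(\gamma/8)^{2\kappa^2}$ and $\nu=\gamma\zeta/(8d)$. We claim that
$$\mathbb P\big(y\ne1\{Z>0\}\big)\le2\gamma.\tag{15}$$

Suppose that $\mathbb P(Z>0,\ Z+Z'\le0)>\gamma$. Choose $t$ with $\mathbb P(Z'<-t)\le\gamma/2\le\mathbb P(Z'\le-t)$. Then the event $\{0<Z\le t\}$, which depends only on $z_J$, has probability at least $\gamma/2$. On this event, $V_0=\{Z'\le-t\}$ implies $y=0$, and $V_1=\{Z'\ge0\}$ implies $y=1$. Both $V_0$ and $V_1$ have probability at least $\gamma/2$.

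For $U_i=\{\mathbb P(V_i\mid z_J)<\zeta\}$, reverse hypercontractivity gives
$$\zeta\ge\mathbb P(U_i\cap V_i)\ge\big(\mathbb P(U_i)\,\gamma/2\big)^{\kappa^2}.$$
Hence $\mathbb P(U_i)\le\gamma/32$, and so
$$\mathbb E\min\big(\mathbb P(y=0\mid z_J),\,\mathbb P(y=1\mid z_J)\big)\ge\gamma\zeta/4.\tag{16}$$

Suppose instead that $\mathbb P(Z\le0,\ Z+Z'>0)>\gamma$. Take $t$ to be an upper $\gamma/2$-quantile of $Z'$. The same argument with the events $\{-t<Z\le0\}$, $\{Z'\le0\}$ and $\{Z'\ge t\}$ gives (16) again.

Given $z_J$, the input is a standard Gaussian on an affine subspace. There, the boundary of $\{y=1\}$ lies in the hyperplanes $\mathcal H_j$ with $j\notin J$. The expected Gaussian perimeter of this set is at most the integral of $p$ over the corresponding parts of the decision boundary. By Proposition 2(b), that integral is at most $\sum_{j\notin J}\nu_j\le d\nu$.

Isoperimetry thus bounds the left side of (16) by $\sqrt{\pi/2}\,d\nu<\gamma\zeta/4$. This contradiction proves (15).

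Finally, draw $n'=\lceil Cd\,\varepsilon^{-1}\log(2/\varepsilon\delta)\rceil$ fresh observations, and take $\gamma=\varepsilon'=(\delta/\rho n')^C$. By (13) and (15), with probability at least $1-\delta/3$ all their labels agree with a linear threshold function of the bits $1_{\hat\ell_j(x)>0}$. Linear programming finds a consistent function of this form. These functions have VC dimension at most $d+1$. So, with probability at least $1-\delta/3$, every consistent one has error at most $\varepsilon$. ∎
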